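# Rigidity and universality of random coefficient models in dimension reduction for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain of curves is commonly forecast by predicting each score of the next curve from a few scores of the current one. We determine which dynamics this strategy can describe. Suppose that the transition law is weakly continuous on the whole Hilbert space and has locally bounded exponential moments. Then either the directions that admit such a reduction form a meagre set of Gaussian measure zero, or the chain is a linear autoregression with random coefficients. In the second case the operator ranges over a fixed finite dimensional space, and the coefficients see the past through finitely many fixed scores. For weakly continuous laws in infinite dimension, every one dimensional projection evolves autonomously if and only if the operator is a random multiple of the identity. This fails in every finite dimension.

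The same models are universal when no exact reduction exists. If the current curve has independent scores with bounded kurtosis, an arbitrary transition law is approximated by such a model, of an order that depends on neither the dimension nor the law. The approximation is in distribution, on average over a fixed number of normalised Gaussian directions for the next curve, and uniformly over a fixed number of standardised scores of the current curve chosen in the light of those directions.

*Keywords:* functional data analysis, dimension reduction, Markov chain, random coefficient autoregression, random projection.

*AMS subject classifications:* primary: 62H05, 62M05; secondary: 62R10, 60J05.

## 1. Introduction

Forecasts of a curve time series are usually made through a small number of scores, that is, inner products of the curves with chosen directions. For linear dynamics the theory is well developed (Bosq, 2000; Aue et al., 2015; Mas and Roche, 2026). For nonlinear dynamics some reduction is hard to avoid, since nonparametric regression on a whole curve can converge more slowly than any power of the sample size (Mas, 2012). The hope is that smoothing on a few scores keeps the freedom of a nonparametric model at a low dimensional price.

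Battey and Sancetta (2013) give a particularly clear version of this programme. They motivate it by the recursion

$$Y_i=A_iY_{i-1}+B_i, \tag{1.1}$$

with random operators $A_i$. They then work with a nonparametric model in which the Karhunen-Loève scores are independent scalar Markov chains, each estimated by nearest neighbours. Because the eigenfunctions are estimated, they must consider every direction near an eigenfunction, and they treat the resulting projections as Markov chains. They leave aside the bias that arises when the model is wrong. Both points lead to one question. Away from a special basis, which dynamics can be described by predicting one score from a few scores? Under the conditions given below, the answer is a version of (1.1), whether the description is exact or approximate.

Three literatures are close to this question. Criteria for a given function of a Markov chain to be Markov go back to Burke and Rosenblatt (1958) and Rogers and Pitman (1981); see also Lapolla and Godec (2019). Closure under linear aggregation has been studied within parametric families (e.g. Nijman and Sentana, 1996). These works start from a given projection or model, whereas we derive the model from a property of its projections.

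In sufficient dimension reduction (Li, 1991; Cook, 1998; Ferré and Yao, 2003), one finite dimensional subspace is assumed to serve the entire response. Li et al. (2008) recover it from one dimensional projections of the response. We allow each projection its own subspace, with no assumed relation between them.

Finally, most projections of high dimensional data are close to Gaussian mixtures (Diaconis and Freedman, 1984; Dümbgen and Del Conte-Zerial, 2013). Under suitable conditions a random vector also has nearly linear regression on most of its own projections (Hall and Li, 1993; Leeb, 2013; Steinberger and Leeb, 2018). In those results the conditioning directions are typical ones. A forecaster chooses them optimally, so we need a result that is uniform over them and that covers an arbitrary response.

We make two main contributions. The first is a classification of transition laws that are weakly continuous on the whole space and have locally bounded exponential moments. If exact reduction holds on a non-negligible set of directions, the law is a random coefficient linear model of finite order. No linearity is assumed, either in the link functions or in the way the predictor scores vary with the direction.

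The second contribution requires independent predictor scores with bounded kurtosis, and no structure at all on the transition law. For most Gaussian directions of the response, no choice of a few predictor scores distinguishes the true law, in the bounded Lipschitz metric, from a random coefficient linear model of bounded order. In the same setting, one varying coefficient linear predictor of bounded order is, on average, almost as accurate as the best Lipschitz multi-index predictor chosen separately for each direction. To our knowledge these results are new. They concern population laws, and we do not propose an estimator.

Section 2 fixes the definitions. Sections 3 and 4 state the exact and approximate results, Section 5 discusses them, and Section 6 contains the proofs.

## 2. Background

Let $X$ and $Y$ take values in real separable Hilbert spaces $\mathcal X$ and $\mathcal H$, and let $P(x,\cdot)$ be the law of $Y$ given $X=x$. For a Markov chain, $X=Y_{i-1}$, $Y=Y_i$ and $\mathcal X=\mathcal H$. Allowing two spaces covers further lags and covariates.

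A direction $\psi\in\mathcal H$ is *reducible with $k$ scores* if there are $\theta_1,\dots,\theta_k\in\mathcal X$ such that the law of $\langle\psi,Y\rangle$ under $P(x,\cdot)$ depends on $x\in\mathcal X$ only through $\langle\theta_1,x\rangle,\dots,\langle\theta_k,x\rangle$. It is *reducible* if this holds for some finite $k$. Both $k$ and the $\theta_l$ may depend on $\psi$ in any way. When $\mathcal X=\mathcal H$, we call $\psi$ *autonomous* if the single score $\langle\psi,x\rangle$ suffices. This says that $(\langle\psi,Y_i\rangle)_i$ is a Markov chain with the same transition law for every initial distribution.

A *random coefficient model of order $K$* is a transition law under which

$$Y=\sum_{j=1}^{m}a_jA_jx+B,\qquad (a_1,\dots,a_m,B)\sim Q(\Pi_Lx,\cdot). \tag{2.1}$$

Here $0\le m\le K$, and the $A_j:\mathcal X\to\mathcal H$ are fixed bounded linear operators. The subspace $L\subset\mathcal X$ has dimension at most $K$, and $Q$ is a Markov kernel from $L$ to $\mathbb R^m\times\mathcal H$. The class contains the linear functional autoregression, its threshold versions, and functional analogues of the models of Nicholls and Quinn (1982) and Chen and Tsay (1993). Under (2.1) every direction is reducible, by means of $\Pi_Lx$ and the scores $\langle A_j^*\psi,x\rangle$.

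A *varying coefficient predictor of order $K$* is a function

$$\mathsf m(x)=\sum_{j=1}^{K}\alpha_j(\Pi_Lx)A_jx+b(\Pi_Lx),$$

with $A_j$ and $L$ as above, and measurable $\alpha_j:L\to\mathbb R$ and $b:L\to\mathcal H$.

We write $\Pi_L$ for orthogonal projection on $L$, $|\cdot|$ for Hilbert space norms and $|\cdot|_F$ for the Frobenius norm. A set is meagre if it is a countable union of nowhere dense sets. The bounded Lipschitz distance $d_{BL}(\mu,\mu')$ is the supremum of $|\int g\,d(\mu-\mu')|$ over 1-Lipschitz functions with $|g|\le1$.

## 3. Exact dimension reduction

**Condition 1.** *The map $x\mapsto P(x,\cdot)$ is defined and weakly continuous on all of $\mathcal X$.*

**Condition 2.** *For every compact $\mathcal C\subset\mathcal X$ there is a $c>0$ with $\sup_{x\in\mathcal C}\int e^{c|y|}P(x,dy)<\infty$.*

**Theorem 1.** *Under Conditions 1 and 2, one of the following holds.*

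*(i) The reducible directions form a meagre set, which has probability zero under every Gaussian measure with full support in $\mathcal H$.*

*(ii) $P$ is a random coefficient model of finite order, and hence every direction is reducible.*

*If every direction is reducible with $k$ scores, one can take $m\le k$ in (2.1). If $k=1$, then either $P(x,\cdot)$ depends on finitely many scores of $x$, or $Y=aAx+B$ where the law of $(a,B)$ does not depend on $x$.*

The next result is a Cramér-Wold type theorem for the Markov property.

**Theorem 2.** *Let $\mathcal X=\mathcal H$ be infinite dimensional and suppose Condition 1 holds. Every direction is autonomous if and only if there is a random pair $(a,B)\in\mathbb R\times\mathcal H$ such that $P(x,\cdot)$ is the law of $ax+B$ for all $x$. If Condition 2 also holds, it suffices that the directions in some non-empty open set be autonomous.*

*In $\mathbb R^d$, for every $d\ge1$, there is a transition law satisfying Conditions 1 and 2 for which every direction is autonomous but no such pair exists.*

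**Corollary 1.** *Let $\mathcal X=\mathcal H$ be infinite dimensional and suppose Conditions 1 and 2 hold. Suppose the scores of $Y$ in some fixed orthonormal basis are independent under each $P(x,\cdot)$. If a non-empty open set of directions is autonomous, then $Y=\rho x+B$ for a constant $\rho$, where the law of $B$ does not depend on $x$.*

## 4. Approximate dimension reduction

We now drop Conditions 1 and 2, and we do not suppose that any direction is reducible. The target direction $\psi$ is drawn at random, and the forecaster may then choose the predictor scores.

**Condition 3.** *$X=\sum_sZ_s\varphi_s$ for an orthonormal system $(\varphi_s)$, where the $Z_s$ are independent, have mean zero and satisfy $\mathbb EZ_s^4\le M(\mathbb EZ_s^2)^2<\infty$.*

**Condition 4.** *$\psi,\psi_1,\psi_2,\dots$ are i.i.d. centred Gaussian elements of $\mathcal H$, independent of $(X,Y)$, and $\mathbb E\langle\psi,Y\rangle^2\le1$.*

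Let $\Theta$ be the set of $\theta\in\mathcal X$ with $\sum_s\langle\theta,\varphi_s\rangle^2\mathbb EZ_s^2\le1$, so that $\langle\theta,X\rangle$ has variance at most one. For fixed directions, let $\mu^Y_{\psi,\theta}$ be the law of

$$\big(\langle\psi_1,Y\rangle,\dots,\langle\psi_k,Y\rangle,\langle\theta_1,X\rangle,\dots,\langle\theta_k,X\rangle\big).$$

**Theorem 3.** *For every $\epsilon>0$, $k\ge1$ and $M$ there is a $K=K(\epsilon,k,M)$ with the following property. Under Conditions 3 and 4 there is a random coefficient model of order $K$ whose response $\widetilde Y$ to the predictor $X$ satisfies*

$$\mathbb E_\psi\sup_{\theta_1,\dots,\theta_k\in\Theta}d_{BL}\big(\mu^Y_{\psi,\theta},\mu^{\widetilde Y}_{\psi,\theta}\big)\le\epsilon .$$

The model depends on the laws of $(X,Y)$ and $\psi$, but it is chosen before the directions are drawn. Its order depends on neither law. There is a companion result for point prediction.

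**Theorem 4.** *For every $\epsilon>0$, $k\ge1$, $M$ and $\Lambda$ there is a $K=K(\epsilon,k,M,\Lambda)$ with the following property. Under Conditions 3 and 4 there is a varying coefficient predictor $\mathsf m$ of order $K$ such that*

$$\mathbb E_\psi\,\mathbb E_{X,Y}\langle\psi,Y-\mathsf m(X)\rangle^2\le\mathbb E_\psi\inf_{g,\theta}\mathbb E_{X,Y}\big[\langle\psi,Y\rangle-g(\langle\theta_1,X\rangle,\dots,\langle\theta_k,X\rangle)\big]^2+\epsilon .$$

*The infimum is over $\theta_1,\dots,\theta_k\in\Theta$ and $\Lambda$-Lipschitz functions $g:\mathbb R^k\to\mathbb R$.*

## 5. Remarks on conditions and results

*Condition 1*

Reducibility is defined for all $x$, and the proofs use the whole space. Theorems 1 and 2 therefore do not cover chains confined to a cone or a bounded set.

The definition agrees with the usual conditional independence formulation when the law of $X$ has full support and the reduced conditional law has a weakly continuous version. Indeed, two continuous kernels that agree almost surely then agree everywhere.

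*Condition 2*

This condition cannot be deleted from Theorem 1. Take $\mathcal X=\ell_2$ and $\mathcal H=\mathbb R^2$, and let $p_0$ be the bivariate Cauchy density. Choose non-zero real Schwartz functions $g_j$ with $|g_j|\le2^{-j}p_0$, whose Fourier transforms have compact supports in disjoint open double cones that exclude the origin. Under the transition density

$$p_0(y)+\sum_{j\ge1}\sin(x_j)g_j(y),$$

Condition 1 holds and every direction is reducible with one score.

Suppose (2.1) held, and take $x\in L^\perp$. The laws $P(\tau x,\cdot)$, $\tau\in\mathbb R$, are tight, which forces $\sum_ja_jA_jx=0$ almost surely under $Q(0,\cdot)$. Hence $\sin(\tau x_j)=0$ for all $\tau$ and $j$, so $x=0$. This is impossible when $L$ is finite dimensional.

*Conditions 3 and 4*

Independence is required only of the scores of the current curve, as in Condition 1(ii) of Battey and Sancetta (2013). Each score of the next curve may depend on all of them, discontinuously and with arbitrary noise. Every centred Gaussian $X$ qualifies, with $M=3$. We do not know how far independence can be relaxed. The covariance of $\psi$ is arbitrary, so it may give equal weight to any finite number of standardised response scores.

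*Theorems 1 and 2*

In the model of Battey and Sancetta (2013), every finite combination of eigenfunctions is reducible. Thus a dense set of reducible directions does not force (2.1).

Those authors remark, ahead of their Condition 5, that projections on directions near an eigenfunction inherit the Markov property. Corollary 1 shows that, under its conditions, autonomy of these projections leaves only a linear autoregression with one common coefficient. This does not by itself contradict consistency of their estimator, whose directions converge to the exact eigenfunctions.

For a reversible chain whose stationary law has full support, the Markov property under that law alone gives autonomy, provided the projected chain has a weakly continuous transition law. To see this, put $Z_i=\langle\psi,Y_i\rangle$ and let $f$ be bounded. Then $\mathbb Ef(Z_{-1})f(Z_1)$ equals the second moment of both $\mathbb E[f(Z_1)|Y_0]$ and $\mathbb E[f(Z_1)|Z_0]$, so these conditional expectations coincide (cf. Burke and Rosenblatt, 1958).

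*Theorems 3 and 4*

Truncating the curves would give an approximation whose order depends on the law and on the decay of the eigenvalues. The content of these theorems is that no such dependence is needed. The supremum over $\theta$ is also essential to their meaning. If $Y=X$ is standard normal in high dimension, independent random directions give nearly independent scores, although $\theta\propto\psi$ gives perfect prediction.

Both results are averages over $\psi$. Exceptional directions, such as the eigenfunctions in the model of Battey and Sancetta (2013), may reveal nonlinearity that typical directions do not. The values of $K$ produced by our proofs are too large for practical use.

## 6. Proofs

We treat the exact results first and then the approximate ones. Two technical lemmata are deferred to Section 6.1.

### *The index spaces*

Put $\phi(u,x)=\int e^{i\langle u,y\rangle}P(x,dy)$. Under Condition 1, $\phi$ is jointly continuous, because weakly convergent sequences are tight. For each $u$, the vectors $h$ such that

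$$\phi(tu,x+sh)=\phi(tu,x)\quad\text{for all }s,t\in\mathbb R,\ x\in\mathcal X$$

form a closed subspace. Let $V(u)$ be its orthogonal complement. Then $u$ is reducible with $k$ scores if and only if $\dim V(u)\le k$, and it is autonomous if and only if $V(u)\subset\mathbb Ru$. Also $V(tu)=V(u)$ for $t\ne0$.

**Lemma 1.** *Suppose Conditions 1 and 2 hold. For a finite dimensional $F\subset\mathcal X$ and an integer $d$, the set*

$$O=\{(u,h)\in\mathcal H\times\mathcal X:\dim(F+\mathbb Rh+V(u))\ge d\}$$

*is open. Any line that meets $O$ lies in $O$ apart from a discrete set.*

*Proof.* A subspace has dimension at least $d$ if and only if its projection on some finite dimensional $E$ does. The space $\Pi_EV(u)$ is the orthogonal complement in $E$ of $V(u)^\perp\cap E$. A vector of $E$ lies in $V(u)^\perp$ exactly when, for all $t$ and $x$, the function $z\mapsto\phi(tu,x+z)$ on $E$ has zero distributional derivative along it. Hence $\Pi_EV(u)$ is spanned by the real and imaginary parts of

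$$\int_E\phi(tu,x+z)\nabla\varrho(z)\,dz,\qquad t\in\mathbb R,\ x\in\mathcal X,\ \varrho\in C_c^\infty(E).$$

These vectors are continuous in $u$. By Condition 2 they are real analytic along every line. Thus $O$ is a union of sets on which a Gram determinant does not vanish, and each determinant is continuous and analytic along lines. □

In particular, taking $h=0$, the set $\{u:\dim(F+V(u))\ge d\}$ is open, and is either empty or dense.

### *Construction of the random coefficients*

As in the theorem of Schoenberg (1938), infinite dimensionality supplies the positive definiteness in the next lemma. Reading the law of random coefficients from conditional characteristic functions is standard when the coefficients are known to exist (e.g. Beran and Millar, 1994). Here their existence is the conclusion.

**Lemma 2.** *Let $P$ be a weakly continuous kernel from a Hilbert space $\mathcal X_0$ to $\mathcal H$, and let $T_1,\dots,T_m:\mathcal H\to\mathcal X_0$ be bounded and linear. Suppose that:*

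*(a) for every finite dimensional $F\subset\mathcal X_0$, there is a $v$ for which $T_1v,\dots,T_mv$ are linearly independent modulo $F$;*

*(b) for a dense set of $v$, $\phi(v,x)$ depends on $x$ only through $(\langle T_jv,x\rangle)_{j\le m}$.*

*Then there is a random $(a,B)\in\mathbb R^m\times\mathcal H$ such that $P(x,\cdot)$ is the law of $\sum_ja_jT_j^*x+B$ for all $x$.*

*Proof.* By (a) and induction, for each $n$ there is a tuple $(v_1,\dots,v_n)$ for which the $mn$ vectors $T_jv_l$ are independent. Such tuples form a dense open set, since the Gram determinant is a non-zero continuous polynomial. Let $\mathcal G$ be this set for $n=1$, and put $\mathcal D=\mathcal G\times\mathbb R^m$.

For $(v,t)\in\mathcal D$, let $x(v,t)$ be the solution of least norm to $\langle T_jv,x\rangle=t_j$, $j\le m$. The function $f(v,t)=\phi(v,x(v,t))$ is continuous on $\mathcal D$. By (b) and continuity,

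$$\phi(v,x)=f\big(v,(\langle T_jv,x\rangle)_j\big),\qquad v\in\mathcal G,\ x\in\mathcal X_0. \tag{6.1}$$

Set $f(0)=1$. Let $z_l=(v_l,t_l)$, $l\le n$, have all their pairwise differences in $\mathcal D$. We claim that $[f(z_l-z_{l'})]$ is positive semidefinite. If the $T_jv_l$ are independent, a single $x$ solves all the equations $\langle T_jv_l,x\rangle=t_{l,j}$. By (6.1) the matrix is then $[\phi(v_l-v_{l'},x)]$, which is positive semidefinite. The general case follows by perturbing the $v_l$.

Put $\delta(z)=(2-2\operatorname{Re}f(z))^{1/2}$. For the three points $0,z,z'$ the matrix is a Gram matrix of unit vectors. Therefore, when $z,z',z-z'\in\mathcal D$,

$$|f(z)-f(z')|\le\delta(z-z'),\qquad\delta(z)\le\delta(z')+\delta(z-z'). \tag{6.2}$$

Let $(v_n,t_n)\to0$ in $\mathcal D$ and fix $w\in\mathcal G$. Choose $w_n\to w$ with $w_n$ and $v_n-w_n$ in $\mathcal G$. Then

$$\delta(v_n,t_n)\le\delta(w_n,t_n)+\delta(v_n-w_n,0)\to2\delta(w,0).$$

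Since $f(w,0)=\phi(w,0)\to1$ as $w\to0$, we conclude that $\delta(v_n,t_n)\to0$. By (6.2), and a perturbation when $z-z'\notin\mathcal D$, $f$ is uniformly continuous on $\mathcal D$. It therefore extends to a continuous positive definite function on $\mathcal H\times\mathbb R^m$ with $f(0)=1$.

Fix an orthonormal basis of $\mathcal H$. The theorems of Bochner and Kolmogorov give $a\in\mathbb R^m$ and a random sequence $B$ whose joint finite dimensional characteristic functions are given by $f$. As $f(\cdot,0)=\phi(\cdot,0)$, the sequence $B$ has the law of the coordinates under $P(0,\cdot)$, so $B\in\mathcal H$ almost surely. By continuity $f$ is the characteristic function of $(B,a)$, and (6.1) finishes the proof. □

*Proof.* [Theorem 1] The reducible set is the union of the closed sets $\mathcal Z_k=\{u:\dim V(u)\le k\}$.

Suppose first that no $\mathcal Z_k$ equals $\mathcal H$. By Lemma 1 each is nowhere dense. Take a Gaussian measure with full support, and let $E_n$ be the span of its first $n$ covariance eigenvectors. For every $u$, the set $u+E_n$ meets the open set $\mathcal Z_k^c$ for some $n$. On any such affine space, $\mathcal Z_k$ is Lebesgue null, by Lemma 1 and polar coordinates about a point of $\mathcal Z_k^c$. Fubini's theorem and a union over $n$ show that $\mathcal Z_k$ has measure zero. This is case (i).

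Suppose now that $\dim V(u)\le k$ for all $u$.

*Choice of $L$.* Choose a finite dimensional $L$ that minimises $\max_u\dim\Pi_{L^\perp}V(u)$, taking $L=\{0\}$ if that is a minimiser. Let $m\le k$ be the minimum and put $W(u)=\Pi_{L^\perp}V(u)$. If $m=0$, then $\phi(u,x)$ depends only on $(u,\Pi_Lx)$ and (2.1) holds. Assume $m\ge1$.

Call $u$ *regular* if $\dim W(u)=m$. For a finite dimensional $F\subset L^\perp$, put

$$G(F)=\{u\text{ regular}:W(u)\cap F=\{0\}\}.$$

This is the set on which $\dim(L+F+V(u))\ge\dim(L+F)+m$. It is non-empty, since otherwise $L+F$ would improve on $L$. By Lemma 1 it is open and dense.

*Subadditivity.* We show that

$$W(u+v)\subset W(u)+W(v)\qquad\text{for regular }u\text{ and all }v. \tag{6.3}$$

Put $F=W(u)+W(v)$. Suppose that $W(u_n)\not\subset F$ for $u_n=u+\epsilon_nv$, with $\epsilon_n\to0$. There are then unit vectors $h_n\in W(u)$ and vectors $g_n\perp L+F$ with

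$$\Pi_{W(u_n)}h_n=\Pi_{W(u_n)}g_n.$$

Indeed, if $\Pi_{W(u_n)}$ is not injective on $W(u)$, take $g_n=0$. Otherwise it maps $W(u)$ onto $W(u_n)$, and we take any $g_n\perp L+F$ with non-zero projection and rescale.

It follows that $h_n-g_n\perp V(u_n)$. Also, a shift of $x$ by $sg_n$ changes neither the law of $\langle u,Y\rangle$ nor that of $\langle v,Y\rangle$. Hence, however large $g_n$ may be,

$$\begin{aligned}|\phi(tu_n,x+sh_n)-\phi(tu,x)|&=|\phi(tu_n,x+sg_n)-\phi(tu,x+sg_n)|\\&\le\int|e^{it\epsilon_n\langle v,y\rangle}-1|\,P(x,dy)\to0 .\end{aligned}$$

Along a subsequence, $h_n$ converges to a unit vector $h\in W(u)$. The display shows that $h\perp V(u)$. As $h\perp L$, this gives $h\perp W(u)$, a contradiction.

Thus $V(u+\epsilon v)\subset L+F$ for all small $\epsilon$. By Lemma 1 the inclusion holds for every real $\epsilon$, which proves (6.3).

*Linearity of the index spaces.* We adapt the classical coordinatisation argument of projective geometry. Call a tuple of regular directions *free* if the sum of their spaces $W$ is direct. For a free pair $(u,v)$, (6.3) shows that each of $W(u)$, $W(v)$ and $W(u+v)$ lies in the sum of the other two. Since $\dim W(u+v)\le m$, the space $W(u+v)$ is the graph of an isomorphism from $W(u)$ to $W(v)$. In particular $u+v$ is regular.

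Fix a regular $u_0$ and a basis $c_1,\dots,c_m$ of $W(u_0)$. For $v\in G_0=G(W(u_0))$, let $T_jv$ be the unique element of $W(v)$ with $c_j+T_jv\in W(u_0+v)$. Then $T_1v,\dots,T_mv$ is a basis of $W(v)$.

If $(u_0,v,w)$ is free, then $v+w\in G_0$. By (6.3), the vector $c_j+T_j(v+w)$ lies both in $W(u_0+v)+W(w)$ and in $W(u_0+w)+W(v)$. Comparing components in $W(u_0)\oplus W(v)\oplus W(w)$ gives

$$T_j(v+w)=T_jv+T_jw. \tag{6.4}$$

We extend $T_j$ as is done for almost additive functions (de Bruijn, 1966). Given $v_1,\dots,v_n\in G_0$, there is a dense open set of $z$ such that $z+v_1+\dots+v_{l-1}\in G(W(u_0)+W(v_l))$ for every $l$. For such $z$, (6.4) gives

$$T_j(z+v_1+\dots+v_n)-T_jz=\sum_lT_jv_l.$$

Hence $\sum_lT_jv_l$ depends only on $\sum_lv_l$. Since $G_0+G_0=\mathcal H$, this defines an additive extension of $T_j$ to $\mathcal H$.

The graph of $T_j$ over $G_0$ is

$$\{(v,h)\in G_0\times L^\perp:h\in W(v),\ c_j+h\in W(u_0+v)\}.$$

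It is relatively closed by Lemma 1, because $v$ and $u_0+v$ are regular. A map between Polish spaces with Borel graph is Borel, and a Borel homomorphism between Polish groups is continuous (Kechris, 1995, Theorems 14.12 and 9.10). Countably many translates of $G_0$ cover $\mathcal H$, so the additive map $T_j$ is Borel. It is therefore continuous and linear.

*Conclusion.* For $z\in L$, apply Lemma 2 to $x\mapsto P(z+x,\cdot)$ on $L^\perp$. Hypothesis (a) holds on $G(F+W(u_0))$, and (b) holds on $G_0$. We obtain a law $Q(z,\cdot)$ for $(a,B)$. Its characteristic function on $\mathcal D$ is $\phi(v,z+x(v,t))$, which is continuous in $z$. Since $\mathcal D$ is dense, the whole characteristic function is Borel in $z$, and $Q$ is a kernel. As $T_j^*$ vanishes on $L$, (2.1) holds with $A_j=T_j^*$.

If $k=1$, then either $m=0$, or $m=1$ and $L=\{0\}$. □

*Proof.* [Theorem 2] Sufficiency is immediate. Necessity is Lemma 2 with $m=1$ and $T_1$ the identity. Under Condition 2, Lemma 1 with $h=u$ shows that the set of non-autonomous directions, $\{u:\dim(\mathbb Ru+V(u))\ge2\}$, is empty or dense. So an open set of autonomous directions suffices.

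In $\mathbb R^d$, let $Y=(I+xx^\top)^{1/2}U$ with $U$ uniform on the unit sphere. Then $\langle u,Y\rangle$ has the law of $(|u|^2+\langle u,x\rangle^2)^{1/2}U_1$, so every direction is autonomous. If $Y$ had the law of $ax+B$ for all $x$, the characteristic function of $(B,a)$ at $(u,t)$ would depend only on $|u|^2+t^2$. Then $(B,a)$ would be spherically symmetric in $\mathbb R^{d+1}$, giving $\Pr(|B|=1)=0$. But $x=0$ gives $|B|=1$ almost surely. □

*Proof.* [Corollary 1] Theorem 2 gives $Y=ax+B$. By Condition 2, $B$ and $ax+B$ are square integrable, and hence so is $a$. The covariance of the first two scores, $ax_1+B_1$ and $ax_2+B_2$, vanishes for all $x$. Its coefficient of $x_1x_2$ is $\operatorname{Var}(a)$. □

### *Linearisation along a random direction*

We pass to coordinates. Let $\xi_s=Z_s/(\mathbb EZ_s^2)^{1/2}$, omitting scores that vanish. Directions in $\Theta$ become vectors in the unit ball of $\ell_2$, acting on $\xi$. Write $\psi=\sum_l\gamma_l^{1/2}u_le_l$, with $\gamma_l>0$, orthonormal $e_l$ and independent standard normal $u_l$. Replace $Y$ by the sequence $(\gamma_l^{1/2}\langle e_l,Y\rangle)_l$. The response score becomes $\langle u,Y\rangle$, with $\mathbb E|Y|^2\le1$.

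A model or predictor that involves finitely many of these coordinates corresponds to one of the same order in the original spaces. All suprema below can be taken over countable sets, which settles their measurability and that of near maximisers.

In Lemmata 3 to 6, $\xi\in\mathbb R^p$ and $u\in\mathbb R^q$ with $p,q$ finite, and $\Omega\ge1$ is fixed. No constant depends on $p$ or $q$.

**Lemma 3.** *For $\epsilon>0$ there is an $N=N(\epsilon,\Omega,M)$ with the following property. Let $(\zeta,c,\theta)$ be jointly distributed, with $\zeta$ standard normal in $\mathbb R^q$, $c\in\mathbb C$, $|c|\le1$, $\theta\in\mathbb R^p$ and $|\theta|\le\Omega$. Then*

$$v(x):=\mathbb E[\zeta\,c\,e^{i\langle\theta,x\rangle}]=\sum_{n=1}^N\alpha_n(\Pi_Lx)T_n(x)+e(x).$$

*Here $\dim L\le N$, the $\alpha_n$ are complex functions bounded by $N$, the $T_n:\mathbb R^p\to\mathbb R^q$ are affine with $\mathbb E|T_n(\xi)|^2\le1$, and $\mathbb E|e(\xi)|^2\le\epsilon$. These objects depend measurably on the law of $(\zeta,c,\theta)$.*

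*Proof.* Fix $\delta\in(0,1)$. Let $J=\{s:\mathbb E\theta_s^2>\delta^2\}$, and let $\theta^\circ$ be $\theta$ with the coordinates in $J$ set to zero. Let $\Pi$ be the spectral projection of $\Gamma=\mathbb E\,\theta^\circ\theta^{\circ\top}$ for the eigenvalues above $\delta$. The space $L=\mathbb R^J\oplus\operatorname{ran}\Pi$ has dimension at most $2\Omega^2/\delta^2$. Put

$$\nu=\Pi\theta^\circ,\qquad\eta=\theta^\circ-\nu,\qquad\ell=\theta-\eta=\Pi_L\theta .$$

Since $\Pi\preceq\Gamma/\delta$, the diagonal entries of $\Pi$ are at most $\delta$. Hence

$$\max_s|\nu_s|\le\Omega\sqrt\delta,\qquad\mathbb E\,\eta\eta^\top\preceq\delta I. \tag{6.5}$$

With $\chi$, $r_\eta$ and $D$ as in Section 6.1, write $v=v_0+v_1$, where

$$v_0(x)=\mathbb E\big[\zeta\,c\,e^{i\langle\ell,x\rangle}\chi(\eta)(1+i\langle\eta,x\rangle)\big],\qquad v_1(x)=\mathbb E[\zeta R(x)],\qquad R(x)=c\,e^{i\langle\ell,x\rangle}r_\eta(x).$$

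*Control over $v_1$.* Let $\zeta,\zeta'$ be standard normal with correlation $\rho$ in each coordinate. Given these, draw $(c,\theta)$ and $(c',\theta')$ independently from their conditional laws given $\zeta$ and $\zeta'$ respectively. Write $\mathbb E_\rho$ for expectation under this coupling.

Expand $\mathbb E[R|\zeta]$ in Hermite polynomials, with values in $L_2$ of the law of $\xi$. Then $\mathbb E_\rho\langle R,R'\rangle$ is a power series in $\rho$ with non-negative coefficients, and its linear coefficient is $\mathbb E|v_1(\xi)|^2$.

In $\langle R,R'\rangle$, the coordinates in $J$ contribute an independent factor of modulus at most one. Moreover $\nu-\nu'$ is orthogonal to both $\eta$ and $\eta'$. By Lemma 6 and (6.5), for $0<\rho<1$,

$$\rho\,\mathbb E|v_1(\xi)|^2\le C\,\mathbb E_\rho D(\eta,\eta')+\omega(2\Omega\sqrt\delta). \tag{6.6}$$

Now $D$ is a sum of three inner products between bounded vector valued functions of $\eta$ and of $\eta'$. These functions are $\eta\eta^\top$, $(|\eta_s|)_s$ and $(\eta_s^2)_s$. Hermite expansion gives $\mathbb E_\rho D=\sum_nd_n\rho^n$ with $\sum_n|d_n|\le C$. Because $D\ge0$, we can remove the linear term:

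$$\mathbb E_\rho D\le\mathbb E_\rho D+\mathbb E_{-\rho}D\le2d_0+2C\rho^2 .$$

By (6.5), $d_0=\mathbb E_0D\le\Omega^2(\delta+2\sqrt\delta)$. Choosing first $\rho$ and then $\delta$ small in (6.6) makes $\mathbb E|v_1(\xi)|^2$ as small as we wish.

*Control over $v_0$.* Put $z=\Pi_Lx$. Bessel's inequality gives $|v|\le1$, and $\mathbb E|\Pi_L\xi|^2=\dim L$. So the region $|z|>r$ can be assigned to the error $e$, for a large $r$.

On $|z|\le r$, replace $e^{i\langle\ell,z\rangle}$ in $v_0$ by a Taylor polynomial with uniform error $\epsilon'$. By Bessel's inequality, the $L_2$ cost is at most $\epsilon'(1+\Omega^2)^{1/2}$. What remains is a bounded number of monomials in $z$, each multiplied by a complex affine map of $x$. The $L_2$ norms of these maps are bounded, again by Bessel's inequality. Separating real and imaginary parts and rescaling gives the stated form.

The construction uses only expectations, spectral projections and Gram-Schmidt orthogonalisation, so it is measurable. □

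### *Construction of the approximating model*

Let $t\in[0,\Omega]$ be a random variable with any given law, independent of $u$. A *test* is a pair $(c,\theta)$, jointly distributed with $(t,u)$, with $|c|\le1$ and $|\theta|\le\Omega$. All of these are independent of $(\xi,Y)$. To a test we attach

$$F(t,u,x)=\mathbb E[c\,e^{i\langle\theta,x\rangle}\mid t,u],\qquad\Phi(x,y)=\mathbb E[F(t,u,x)e^{it\langle u,y\rangle}].$$

**Lemma 4.** *For $\epsilon>0$ there is a $K_0=K_0(\epsilon,\Omega,M)$ such that, if $|Y|\le1$, every test admits a random coefficient model of order $K_0$ with $|\mathbb E\Phi(\xi,Y)-\mathbb E\Phi(\xi,\widetilde Y)|\le\epsilon$.*

*Proof.* Let $\epsilon_1\in(0,1)$ be small. Using an independent copy of $u$, write $u=(w+\zeta)/\sqrt2$ with $w,\zeta$ independent and standard normal. For a unit vector $g\in\mathbb R^q$, define

$$I(x,g)=\mathbb E\big|\mathbb E[\langle\zeta,g\rangle F(t,u,x)\mid t,w]\big|^2 .$$

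*Removal of a direction.* Take a basis with first vector $g$, and let $F_\beta$ be the coefficients of $F(t,\cdot,x)$ in the orthonormal Hermite polynomials $h_\beta$. Gaussian integration by parts gives

$$I(x,g)=\mathbb E_t\sum_\beta\beta_12^{-|\beta|}|F_\beta|^2.$$

Also $\mathbb E_u[h_\beta(u)e^{it\langle u,y\rangle}]=e^{-t^2|y|^2/2}(ity)^\beta/\sqrt{\beta!}$. Let $y=y_0+\sigma g$, with $y_0\perp g$ and $|y|\le1$. Separating the terms with $\beta_1=0$ and applying Cauchy-Schwarz to the others gives

$$\big|\Phi(x,y)-\mathbb E[F(t,u,x)e^{it\langle u,y_0\rangle-t^2\sigma^2/2}]\big|\le e^{\Omega^2/2}I(x,g)^{1/2}. \tag{6.7}$$

*Control over $I$.* Apply Lemma 3 with accuracy $\epsilon_1$, conditionally on $(t,w)$. Split each affine map into its constant and linear parts, use Cauchy-Schwarz, and average over $(t,w)$. For all $x$ and unit $g$ we obtain

$$I(x,g)\le g^\top\Gamma_0g+\sum_n\lambda_n\langle S_nx,g\rangle^2+e_1(x),\qquad\mathbb Ee_1(\xi)\le2\epsilon_1 .$$

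Here $e_1\ge0$ and $\Gamma_0\succeq0$. The middle term is the averaged quadratic form in the matrix $gx^\top$, after diagonalisation. Thus the $q\times p$ matrices $S_n$ are Frobenius orthonormal, $\lambda_1\ge\lambda_2\ge\dots\ge0$, and $\operatorname{tr}\Gamma_0+\sum_n\lambda_n\le C_1:=4N^4$.

For an integer $n_1$, put

$$H(x)=\sum_{n>n_1}\lambda_nS_nxx^\top S_n^\top=\sum_{s,s'}x_sx_{s'}H_{ss'}.$$

Orthonormality gives $\sum_{s,s'}|H_{ss'}|_F^2=\sum_{n>n_1}\lambda_n^2\le C_1^2/n_1$. The variables $\xi_s^2-1$ and $\xi_s\xi_{s'}$, $s<s'$, are mutually orthogonal. Hence

$$\mathbb E|H(\xi)-\mathbb EH(\xi)|_F^2\le(M+2)C_1^2/n_1 .$$

Let $b_1,\dots,b_{n_1}$ be leading orthonormal eigenvectors of $\Gamma_0+\mathbb EH(\xi)$, whose remaining eigenvalues are at most $C_1/n_1$. Let $U(x)$ be the matrix with columns $S_1x,\dots,S_{n_1}x,b_1,\dots,b_{n_1}$, padded with zeros if either list is too short. For a large $n_1\ge\Omega^4/\epsilon_1^2$, depending only on $(\epsilon_1,\Omega,M)$,

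$$I(x,g)\le C_1|U(x)^\top g|^2+e_2(x),\qquad e_2\ge0,\quad\mathbb Ee_2(\xi)\le3\epsilon_1 . \tag{6.8}$$

Put $\kappa=\epsilon_1/C_1$. Project $Y$ on the eigenvectors of $U(\xi)U(\xi)^\top$ with eigenvalues above $\kappa$. The projection can be written measurably as $U(\xi)a$ with $|a|\le\kappa^{-1/2}$. The residual has length $\sigma\le1$. If $\sigma>0$, its direction $g$ satisfies $|U(\xi)^\top g|^2\le\kappa$. Define

$$\Psi(x,a,\sigma)=\mathbb E\big[c\exp\{i\langle\theta,x\rangle+it\langle u,U(x)a\rangle-t^2\sigma^2/2\}\big].$$

By (6.7) and (6.8),

$$|\mathbb E\Phi(\xi,Y)-\mathbb E\Psi(\xi,a,\sigma)|\le2e^{\Omega^2/2}\sqrt{\epsilon_1}. \tag{6.9}$$

*Choice of $L$.* Let $\widehat\Psi$ be the empirical version of $\Psi$ based on $n_2$ independent copies of $(c,\theta,t,u)$. At each point its mean absolute error is at most $n_2^{-1/2}$. On $\{|a|\le\kappa^{-1/2},\,0\le\sigma\le1\}$, each summand is Lipschitz in $(a,\sigma)$ with constant $\Omega|U(x)^\top u|+\Omega^2$. At $x=\xi$ this constant has mean at most $\Omega\sqrt{2n_1}+\Omega^2$.

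Using a finite net in $(a,\sigma)$, we can therefore choose $n_2=n_2(\epsilon_1,\Omega,M)$ and then fix the sample so that

$$\mathbb E\sup_{a,\sigma}|\widehat\Psi(\xi,a,\sigma)-\Psi(\xi,a,\sigma)|\le\epsilon_1 .$$

The function $\widehat\Psi$ depends on $x$ only through $\Pi_Lx$, for a subspace $L$ of dimension at most $n_2(n_1+1)$. Given $\xi$, draw $(\tilde a,\tilde\sigma)$ from the conditional law of $(a,\sigma)$ given $\Pi_L\xi$. This leaves the mean of $\widehat\Psi$ unchanged, so

$$|\mathbb E\Psi(\xi,a,\sigma)-\mathbb E\Psi(\xi,\tilde a,\tilde\sigma)|\le2\epsilon_1 . \tag{6.10}$$

Finally put $\widetilde Y=U(\xi)\tilde a+\tilde\sigma\zeta_0/\sqrt q$, with $\zeta_0$ independent and standard normal. This is a random coefficient model of order $n_2(n_1+1)$.

Integrating out $\zeta_0$ in $\mathbb E\Phi(\xi,\widetilde Y)$ gives $\mathbb E\Psi(\xi,\tilde a,\tilde\sigma)$ with $\tilde\sigma^2$ replaced by $\tilde\sigma^2|u|^2/q$. If $q>n_1$, the difference is at most $\Omega^2/\sqrt q\le\epsilon_1$. If $q\le n_1$, then $UU^\top\succeq I$, so $\sigma=0$ and there is no difference. Together with (6.9) and (6.10), this proves the lemma. □

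We pass from one test to all tests by a minimax argument, as in the regularity lemma of Trevisan et al. (2009), followed by Maurey's sampling argument (Pisier, 1981).

**Lemma 5.** *For $\epsilon>0$ there is a $K=K(\epsilon,\Omega,M)$ such that, if $|Y|\le1$, some random coefficient model of order $K$ satisfies*

$$\mathbb E_{t,u}\sup_{|\theta|\le\Omega}\big|\mathbb E\big[(e^{it\langle u,Y\rangle}-e^{it\langle u,\widetilde Y\rangle})e^{i\langle\theta,\xi\rangle}\,\big|\,t,u\big]\big|\le\epsilon . \tag{6.11}$$

*Proof.* Identify a transition law with the function $\phi(tu,x)$, an element of the unit ball of $L_2$ of the law of $(t,u,\xi)$. The functions $F$ attached to tests form a convex subset of that ball, since tests may be randomised. Its closure $\mathcal F$ is weakly compact. The left side of (6.11) equals

$$\sup_{F\in\mathcal F}\operatorname{Re}\mathbb E[(\phi-\tilde\phi)F].$$

By Sion's (1958) theorem, infimum and supremum may be exchanged for a separately continuous and affine function on two convex sets, one of which is compact. Lemma 4, with accuracy $\epsilon/3$, therefore yields a finite mixture of models of order $K_0$ for which the supremum is at most $2\epsilon/3$.

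The average of $n$ independent draws from this mixture has mean squared $L_2$ distance at most $1/n$ from it. Some such average with $n=\lceil9/\epsilon^2\rceil$ thus satisfies (6.11). Pooling the operators and subspaces of its components shows that it is a random coefficient model of order $nK_0$. □

*Proof.* [Theorem 3] We first extend Lemma 5 to infinite sequences with $\mathbb E|Y|^2\le1$. Replacing $Y$ by $Y\mathbb 1\{|Y|\le r_0\}$ changes the left side of (6.11) by at most $2r_0^{-2}$. The factor $r_0$ is absorbed by rescaling $t$ and enlarging $\Omega$. Keeping only the first $q$ coordinates of $Y$ has a cost that vanishes as $q\to\infty$.

Next, replace the transition law by the conditional law given $\xi_1,\dots,\xi_p$. By martingale and dominated convergence, the cost vanishes as $p\to\infty$. The remaining coordinates of $\xi$ then contribute to (6.11) only a factor of modulus at most one. Since $K$ does not depend on $p$ or $q$, the extension follows.

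Take $\epsilon_1>0$, and let $r$ and $\delta$ be given by Lemma 7 for dimension $2k$, accuracy $\epsilon_1$ and second moment bound $k+k/\epsilon_1$. Let $(\tau,\tau')$ be uniform on $[-r,r]^{2k}$, and let $u^{(l)}$ be the coordinate vector of $\psi_l$. Then $\sum_l\tau_lu^{(l)}$ has the law of $tu$ with $t=|\tau|$, and $|\sum_l\tau_l'\theta_l|\le kr$. Hence (6.11), with $\Omega=kr$, gives a model of order $K(\epsilon_1,k,M)$ such that

$$\mathbb E_\psi\sup_\theta\Delta_r\big(\mu^Y_{\psi,\theta},\mu^{\widetilde Y}_{\psi,\theta}\big)\le\delta\epsilon_1 .$$

By Markov's inequality, outside an event of probability at most $2\epsilon_1$, this supremum is at most $\delta$ and every $\mu^Y_{\psi,\theta}$ has second moment at most $k+k/\epsilon_1$. Since $d_{BL}\le2$, Lemma 7 bounds the expectation in the theorem by $5\epsilon_1$. □

*Proof.* [Theorem 4] Replacing $Y$ by $\mathbb E[Y|\xi]$ subtracts the same quantity from both risks. The square root of each risk is 1-Lipschitz in $Y\in L_2$. By approximation, we may therefore assume that $Y\in\mathbb R^q$ is a function of $\xi_1,\dots,\xi_p$, with $\mathbb E|Y|^2\le1$.

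Fix $\epsilon_1>0$. Every $\Lambda$-Lipschitz $g$ with $g(0)=0$ is within $\epsilon_1(1+|z|^2)$ of a trigonometric polynomial whose degree, period and coefficient sum are controlled by $(\epsilon_1,k,\Lambda)$. To see this, compose $g$ with the coordinatewise periodic folding of $\mathbb R^k$ onto a large cube, and take a Fejér mean. Write $C_2$ for the bound on the sum of the absolute coefficients, and $\Omega\ge1$ for the bound on the $\ell_1$ norms of the frequencies.

Take $\delta\in(0,1)$, and let $N$ be given by Lemma 3 with accuracy $\delta^2$. Let $\mathcal P$ be the set of varying coefficient predictors of order $N$, from $\mathbb R^p$ to $\mathbb R^q$, with $L_2$ norm at most 2.

Begin with the space of constant functions, and let $\mathsf m$ be the $L_2$ projection of $Y$ on the current space. Whenever some $f\in\mathcal P$ has $\mathbb E\langle Y-\mathsf m,f\rangle>\delta$, add $f$ to the space. Each step lowers $\mathbb E|Y-\mathsf m|^2$ by at least $\delta^2/4$. The procedure therefore stops with $\mathsf m$ of order at most $4N/\delta^2$. The residual $R=Y-\mathsf m$ has mean zero, is orthogonal to $\mathsf m$, and has $L_2$ norm at most one.

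For measurable choices $c(u)$ and $\theta(u)$, let $v$ be as in Lemma 3 with $\zeta=u$. Then $\operatorname{Re}v$ is within $\delta$ of $\mathcal P$ in $L_2$, so $\mathbb E\langle R,\operatorname{Re}v(\xi)\rangle\le2\delta$. Optimising over these choices gives

$$\mathbb E_u\sup_{|\theta|\le\Omega}\big|\mathbb E_\xi[\langle u,R\rangle e^{i\langle\theta,\xi\rangle}]\big|\le2\delta .$$

Coordinates of $\theta$ beyond the first $p$ do not increase this supremum. Since $\mathbb E\langle\theta,\xi\rangle^4\le M+3$ for $|\theta|\le1$, and $\mathbb ER=0$, it follows that

$$\mathbb E_u\sup_{g,\theta}\mathbb E_\xi[\langle u,R\rangle g]\le2C_2\delta+\epsilon_1(1+k\sqrt{M+3}),$$

where $g$ is evaluated at the $k$ predictor scores. Finally,

$$(\langle u,Y\rangle-g)^2\ge\langle u,R\rangle^2+2\langle u,R\rangle\langle u,\mathsf m\rangle-2\langle u,R\rangle g .$$

The middle term does not involve $(g,\theta)$ and has mean zero over $(u,\xi)$. Take expectations over $\xi$, then the infimum, then the expectation over $u$. Choosing first $\epsilon_1$ and then $\delta$ small proves the theorem. □

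### 6.1. Supplementary lemmata

Let the $\xi_s$ be independent, with mean zero, variance one and fourth moment at most $M$. Put

$$\chi(\eta)=\mathbb Ee^{i\langle\eta,\xi\rangle},\qquad r_\eta(x)=e^{i\langle\eta,x\rangle}-\chi(\eta)(1+i\langle\eta,x\rangle),$$

$$d(a,b)=\sum_s|a_sb_s|(|a_s|+|b_s|),\qquad D(a,b)=\langle a,b\rangle^2+d(a,b).$$

**Lemma 6.** *There are a constant $C$ and a function $\omega$ with $\omega(0+)=0$, depending only on $\Omega$ and $M$, with the following property. Let $|\eta|,|\eta'|\le\Omega$, $|\nu|\le2\Omega$, $\nu\perp\eta,\eta'$ and $\max_s|\nu_s|\le\delta$. Then*

$$\big|\mathbb E\,e^{i\langle\nu,\xi\rangle}r_\eta(\xi)\overline{r_{\eta'}(\xi)}\big|\le C\,D(\eta,\eta')+\omega(\delta).$$

*Proof.* Let $\chi_s$ be the characteristic function of $\xi_s$. For scalars $a,b$ in a bounded set, Taylor's formula gives

$$\begin{aligned}\chi_s(a+b)-\chi_s(a)\chi_s(b)&=\mathbb E(e^{ia\xi_s}-1)(e^{ib\xi_s}-1)-(\chi_s(a)-1)(\chi_s(b)-1)\\&=-ab+O(|ab|(|a|+|b|)).\end{aligned}$$

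Since $\chi_s(a)\chi_s(b)=1+O(|a|+|b|)$, the difference $\chi_s(a+b)-\chi_s(a)\chi_s(b)e^{-ab}$ is also $O(|ab|(|a|+|b|))$.

Now let $a,b$ be vectors of bounded norm, and telescope the product over $s$. The partial products are bounded by $e^{|a||b|}$, so

$$\chi(a+b)=\chi(a)\chi(b)e^{-\langle a,b\rangle}+O(d(a,b)). \tag{6.12}$$

Replace $b$ by $\tau b$, subtract $\chi(a)$, divide by $\tau$ and let $\tau\to0$. This gives

$$\mathbb E[i\langle b,\xi\rangle e^{i\langle a,\xi\rangle}]=-\chi(a)\langle a,b\rangle+O(d(a,b)).$$

Expanding the product $r_ar_b$, we obtain

$$\mathbb E\,r_ar_b=\chi(a)\chi(b)\big(e^{-\langle a,b\rangle}-1+\langle a,b\rangle\big)+O(d(a,b))=O(D(a,b)).$$

As $\overline{r_{\eta'}}=r_{-\eta'}$, it remains to show that

$$\mathbb E[e^{i\langle\nu,\xi\rangle}r_\eta\overline{r_{\eta'}}]-\chi(\nu)\,\mathbb E[r_\eta\overline{r_{\eta'}}]\to0$$

uniformly as $\delta\to0$. Consider any sequence of dimensions, laws and vectors with $\delta\to0$. The triples $(\langle\nu,\xi\rangle,\langle\eta,\xi\rangle,\langle\eta',\xi\rangle)$ have bounded fourth moments, so they converge in law along a subsequence.

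Apply (6.12) with $a$ a fixed multiple of $\nu$ and $b$ a fixed linear combination of $\eta$ and $\eta'$. Then $\langle a,b\rangle=0$ and $d(a,b)=O(\delta)$. In the limit, the first coordinate is therefore independent of the other two. Uniform integrability gives the required convergence. □

For laws on $\mathbb R^d$, let $\Delta_r(\mu,\mu')$ be the average over $[-r,r]^d$ of the absolute difference of their characteristic functions.

**Lemma 7.** *For every $d$, $\epsilon>0$ and $C<\infty$ there are $r\ge1$ and $\delta>0$ such that $\int|z|^2d\mu\le C$ and $\Delta_r(\mu,\mu')\le\delta$ imply $d_{BL}(\mu,\mu')\le\epsilon$.*

*Proof.* Otherwise there are pairs with $d_{BL}(\mu_n,\mu_n')>\epsilon$ whose characteristic functions have $L_1$ distance tending to zero on $[-n,n]^d$. By tightness, $\mu_n$ converges weakly to some $\mu$ along a subsequence. The characteristic functions of $\mu_n'$ then converge to that of $\mu$ locally in $L_1$. By Parseval's identity $\mu_n'\to\mu$ vaguely, and hence weakly, which is a contradiction. □
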